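\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the All-but-One MMS Guarantees\\ for Indivisible Chores with Additive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with additive costs who share a set of indivisible chores.
In an $\alpha$-approximate all-but-one maximin share ($\alpha$-AMMS) allocation, one agent pays at most $\alpha$ times her maximin share and nobody else exceeds her own share.
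Qiu, Wu, Zhang and Zhou proved that such allocations exist with $\alpha=9/8$ for $n=3$, $\alpha=4/3$ for $n=4$, and $\alpha=(n+1)^2/(4n)$ for $n\ge 5$, using a separate algorithm for each ratio.
We give a short proof of all three guarantees.
It rests on one extremal choice, Hall's theorem and averaging.
\end{abstract}

\section{Introduction}

The mathematical study of fair division goes back to Steinhaus~\cite{Ste48}.
When the items are indivisible chores, a standard benchmark is the \emph{maximin share} (MMS) of Budish~\cite{Bud11}.
An agent splits the chores into $n$ bundles so that the costliest bundle is as cheap as possible, and her MMS is the cost of that bundle.
Even for three agents with additive costs, it may be impossible to keep everyone within her MMS~\cite{ARSW17,FST21}.

\paragraph{Approximate MMS.}
The usual remedy is to relax every share by a common factor.
For additive costs the factor $13/11$ is always achievable~\cite{HS23}, while three agents may already require $44/43$~\cite{FST21}.
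Qiu, Wu, Zhang and Zhou~\cite{QWZZ24} proposed to relax the share of one agent only.
Their \emph{$\alpha$-AMMS} allocations give exact MMS to $n-1$ agents and charge the last one at most $\alpha$ times her MMS.

\medskip

Their existence proofs use different tools for different $n$.
For three agents, they combine divide-and-choose with an analysis of greedy load balancing.
For four agents, they go through the possible shapes of a bipartite graph between agents and bundles, and construct partitions in several subcases.
For larger $n$, they iterate a reduction that calls one of two partitioning algorithms, depending on how many agents remain.
This raises the following question.
\begin{center}
\textit{Can one short argument give all three guarantees?}
\end{center}

\subsection{Our Results}

We answer the question affirmatively.
We reprove the three existence theorems of~\cite{QWZZ24} at full strength, for arbitrary nonnegative additive costs.
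Hall's theorem is the only outside result that we use.

\smallskip\noindent
{\bf Result 1} (Theorem~\ref{thm:three}){\bf .}
{\em Three agents with additive costs always have a $9/8$-AMMS allocation.}

\smallskip\noindent
{\bf Result 2} (Theorem~\ref{thm:four}){\bf .}
{\em Four agents with additive costs always have a $4/3$-AMMS allocation.}

\smallskip\noindent
{\bf Result 3} (Theorem~\ref{thm:general}){\bf .}
{\em Any $n$ agents with additive costs have an $\frac{(n+1)^2}{4n}$-AMMS allocation.}

\smallskip

Scale every MMS to $1$.
We serve as many agents as possible within their shares, subject to the condition that each of the $k\ge1$ remaining agents has cost at most $k$ for the remaining chores.
After this choice, \emph{any} $k-1$ disjoint bundles of remaining chores can be handed to \emph{any} $k-1$ remaining agents within their shares, provided that each bundle costs at most $1$ to \emph{some} remaining agent.
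Thus we never need to know the shape of the graph between agents and bundles.
We only need to bound the cost of what is left over, and we do so by averaging.

Result~3 follows at once, with no distinction between large and small $k$.
Results~1 and~2 share one more lemma, which trims a small piece from a bundle that is too costly.
The divide-and-choose, load-balancing and capped bag-filling procedures of~\cite{QWZZ24} all become unnecessary.
In fact, the proof never sorts or counts individual chores.

\subsection{Related Works}

The closest work is~\cite{QWZZ24}.
Besides the three statements, we take from it the cost condition that defines a reduced instance, the idea of merging the cheapest parts of a restricted MMS partition, and the alternative of either giving away or trimming a costly bundle, which appears in one of its four-agent cases.
The trimmed pieces are \emph{atomic bundles}, that is, intersections of bundles from two MMS partitions.
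These come from the three-agent analyses of Feige, Sapir and Tauber~\cite{FST21} and Feige and Norkin~\cite{FN22}.
Our matching step is a version of Kuhn's lone divider argument~\cite{Kuh67}, which Aigner-Horev and Segal-Halevi~\cite{AS22} developed through envy-free matchings.
Our contribution is the simplification: the extremal formulation in Lemma~\ref{lem:leftover}, the observation that merging works for every $k$, and the derivation of both small-case ratios from Lemma~\ref{lem:trim}.

Ma and Wu~\cite{MW26} use a similar matching step to show that, for $n\ge4$ agents with additive costs, exact MMS is achievable after discarding at most $n-3$ chores.
As in our proof, their main case is the one in which the matching removes a single agent.

\paragraph{$\alpha$-AMMS Allocations for Many Agents.}
Lin, Wu and Zhou~\cite{LWZ26} recently obtained $\tilde O(n^{2/3})$-AMMS allocations for additive costs, which is asymptotically stronger than Result~3.
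Their considerably longer proof coordinates and rounds lotteries over fractional allocations.
It is aimed at large $n$ and does not supply the above ratios for small $n$.

\section{Preliminary}\label{sec:prelim}

Write $[t]=\{1,\dots,t\}$.
An instance consists of agents $N=[n]$, a finite set $M$ of chores, and an additive cost function $c_i:2^M\to\mathbb{R}_{\ge0}$ for each $i\in N$.
Subsets of $M$ are called bundles.
Partitions and families of bundles may contain empty bundles, which are counted with multiplicity.
An allocation is a partition $(X_1,\dots,X_n)$ of $M$ in which $X_i$ goes to agent $i$.

\begin{definition}[MMS]
The maximin share $\MMS_i$ is the minimum of $\max_{j} c_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $M$.
A partition attaining the minimum is an MMS partition of agent $i$.
\end{definition}

\begin{definition}[$\alpha$-AMMS]
For $\alpha\ge1$, an allocation is $\alpha$-AMMS if $c_i(X_i)\le\alpha\cdot\MMS_i$ for some agent $i$ and $c_j(X_j)\le\MMS_j$ for all $j\ne i$.
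A $1$-AMMS allocation is called an MMS allocation.
\end{definition}

If $\MMS_i=0$ for some $i$, giving her all chores is an MMS allocation.
We therefore scale the costs so that $\MMS_i=1$ for all $i$, which implies $c_i(M)\le n$.
Agent $i$ \emph{likes} a bundle $B$ if $c_i(B)\le1$.
A bundle $X$ is a \emph{leftover} for agent $i$ if $M\setminus X$ can be divided among the other agents so that each likes her part.
To obtain an $\alpha$-AMMS allocation, it suffices to find an agent with a leftover that costs her at most $\alpha$.

\begin{definition}[Reduced Instance]
A pair $(K,R)$ with $\emptyset\ne K\subseteq N$ and $R\subseteq M$ is a reduced instance if
\begin{itemize}
\item $M\setminus R$ can be divided among $N\setminus K$ so that each of these agents likes her part, and
\item $c_i(R)\le|K|$ for every $i\in K$.
\end{itemize}
A bundle $B\subseteq R$ is \emph{acceptable} in $(K,R)$ if at least one agent of $K$ likes it.
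\end{definition}

The pair $(N,M)$ is a reduced instance.
Throughout the paper, $k$ denotes the smallest number of agents in any reduced instance, and every reduced instance with $k$ agents is called \emph{minimum}.

Given $(K,R)$ and a family $\cF$ of bundles, let $L(\cF)$ be the set of agents in $K$ who like at least one member of $\cF$.
A \emph{matching} assigns bundles to distinct agents who like them.
By Hall's theorem~\cite{Hal35}, a finite family can be matched into a set of agents if and only if, for every subfamily $\cF$, at least $|\cF|$ of these agents like a member of $\cF$.

\begin{lemma}\label{lem:hall}
Let $(K,R)$ be a reduced instance, let $i\in K$, and let $\cB$ be a family of $|K|-1$ disjoint acceptable bundles.
If $\cB$ cannot be matched into $K\setminus\{i\}$, then there is a nonempty $\cF\subseteq\cB$ with $|L(\cF)|=|\cF|$ such that $(K\setminus L(\cF),\,R\setminus\bigcup\cF)$ is a reduced instance.
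\end{lemma}

\begin{proof}
By Hall's theorem, some nonempty $\cF\subseteq\cB$ has $|L(\cF)\setminus\{i\}|<|\cF|$, and hence $|L(\cF)|\le|\cF|$.
Choose an inclusion-minimal nonempty $\cF$ with the latter property.
Every nonempty proper subfamily $\cF'$ then has $|L(\cF')|\ge|\cF'|+1$.
We also have $|L(\cF)|\ge|\cF|$: for $|\cF|=1$ this is acceptability, and otherwise it follows by dropping one bundle from $\cF$.
So $|L(\cF)|=|\cF|$, and Hall's theorem matches $\cF$ onto $L(\cF)$.

Allocate the bundles of $\cF$ by this matching.
There remain $|K|-|\cF|\ge1$ agents.
Each of them has cost more than $1$ for every bundle of $\cF$, and thus cost less than $|K|-|\cF|$ for $R\setminus\bigcup\cF$.
\end{proof}

In a minimum instance the matching cannot fail, which gives our main tool.

\begin{lemma}\label{lem:leftover}
Let $(K,R)$ be any minimum reduced instance and let $i\in K$.
\begin{enumerate}
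\item[(a)] Removing any $k-1$ disjoint acceptable bundles from $R$ yields a leftover for agent $i$.
\item[(b)] If $R$ is partitioned into a set $T$ and $r\ge k$ acceptable bundles, then agent $i$ has a leftover of cost at most
\[
c_i(T)+\frac{r-k+1}{r}\cdot c_i(R\setminus T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the bundles can be matched into $K\setminus\{i\}$, since otherwise Lemma~\ref{lem:hall} gives a reduced instance with fewer than $k$ agents.
The agents outside $K$ share $M\setminus R$.
For (b), apply (a) to the $k-1$ costliest of the $r$ bundles under $c_i$.
What remains is $T$ together with the $r-k+1$ cheapest bundles.
\end{proof}

\begin{observation}\label{obs:ends}
If $k=1$ or $k=n$, then an MMS allocation exists.
\end{observation}

\begin{proof}
If $k=1$, then $R$ is a leftover of cost at most $1$ for the only agent of a minimum instance $(K,R)$.
If $k=n$, apply Lemma~\ref{lem:leftover}(a) to $(N,M)$ and $n-1$ bundles of an MMS partition of agent $i$.
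\end{proof}

\section{\texorpdfstring{$\frac98$}{9/8}-AMMS for Three Agents}

\begin{theorem}\label{thm:three}
Every instance with three agents and additive costs admits a $9/8$-AMMS allocation.
\end{theorem}

We first study the case $k=n-1$ for any $n\ge3$, so that the analysis also serves four agents.
Fix an MMS partition $(P_1,\dots,P_n)$ of agent $n$, and call $P_j$ \emph{private} if no other agent likes it.
If $P_j$ is private, then $c_i(M\setminus P_j)<n-1$ for all $i\in[n-1]$.
Hence $([n-1],M\setminus P_j)$ is a minimum reduced instance, and all non-private bundles of the partition are acceptable in it.

\begin{lemma}\label{lem:trim}
Suppose that $n\ge3$, $k=n-1$, and there is no $\left(2-\frac{2}{n-1}\right)$-AMMS allocation.
Then a private bundle exists.
Moreover, every private bundle $P_j$ has a subset $T_j$ with
\[
c_1(T_j)\le \frac{c_1(P_j)}{n}
\qquad\text{and}\qquad
c_1(P_j\setminus T_j)\le1.
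\]
\end{lemma}

\begin{proof}
There is no MMS allocation, so $P_1,\dots,P_{n-1}$ cannot be matched into $[n-1]$.
Apply Lemma~\ref{lem:hall} to these bundles in $(N,M)$, with $i=n$.
Since $k=n-1$, the resulting family has $|\cF|=|L(\cF)|=1$.
Agent $n$ belongs to $L(\cF)$, so the bundle in $\cF$ is private.

Now let $P_j$ be any private bundle.
Take an MMS partition $(Q_1,\dots,Q_n)$ of agent $1$, numbered so that $c_1(P_j\cap Q_1)\ge\dots\ge c_1(P_j\cap Q_n)$.
The set $T_j=P_j\cap Q_n$ satisfies the first inequality.
If the second fails, then the first $n-1$ intersections cost more than $1$ in total, so the first two cost more than $\frac{2}{n-1}$.
Therefore
\[
c_1\big((Q_1\cup Q_2)\setminus P_j\big)<2-\frac{2}{n-1}.
\]
But this set is a leftover for agent $1$, by Lemma~\ref{lem:leftover}(a) applied to the $k-1$ bundles $Q_3\setminus P_j,\dots,Q_n\setminus P_j$ in $([n-1],M\setminus P_j)$.
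This contradicts the hypothesis.
\end{proof}

Whenever the lemma applies, we renumber the bundles so that
\begin{equation}\label{eq:order}
c_1(P_1)\le1,\quad\text{and $P_n$ is private and has the largest $c_1$-cost among private bundles.}
\end{equation}
This is possible because $c_1(M)\le n$, so agent $1$ likes some bundle, and that bundle is not private.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose that there is no $9/8$-AMMS allocation.
Then $k=2$ by Observation~\ref{obs:ends}, and Lemma~\ref{lem:trim} applies.
Number the bundles as in~\eqref{eq:order} and consider agent $1$ in the minimum instance $([2],P_1\cup P_2)$.
The bundle $P_2$ is private, since otherwise Lemma~\ref{lem:leftover}(b) with $T=\emptyset$ and $r=2$ gives a leftover of cost at most $1$.
Let $y=c_1(P_2)$, so that $y\le c_1(P_3)$ and $c_1(P_1)\le3-2y$.

Both $P_1$ and $P_2\setminus T_2$ are acceptable.
By Lemma~\ref{lem:leftover}(a), both $P_2$ and $P_1\cup T_2$ are leftovers for agent~$1$.
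The first forces $y>9/8$, and then the second costs at most
\[
3-2y+\frac y3\;<\;3-\frac53\cdot\frac98\;=\;\frac98,
\]
a contradiction.
\end{proof}

\section{\texorpdfstring{$\frac43$}{4/3}-AMMS for Four Agents}

With four agents we may have to trim two bundles.
Giving away the costliest private bundle saves enough to pay for both pieces.

\begin{theorem}\label{thm:four}
Every instance with four agents and additive costs admits a $4/3$-AMMS allocation.
\end{theorem}

\begin{proof}
Suppose not.
By Observation~\ref{obs:ends}, we have $k\in\{2,3\}$.

If $k=2$, take a minimum instance $(K,R)$ and an agent $i\in K$.
Her MMS partition cuts $R$ into four bundles that she likes.
The two cheapest together cost at most $c_i(R)/2\le1$, so merging them gives a partition of $R$ into three acceptable bundles.
Lemma~\ref{lem:leftover}(b) with $T=\emptyset$ and $r=3$ yields a leftover of cost at most $\frac23\cdot2=\frac43$, a contradiction.

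If $k=3$, then Lemma~\ref{lem:trim} applies.
Number the bundles as in~\eqref{eq:order} and let $x=c_1(P_4)$.
For $j\in\{2,3\}$, take $T_j$ from the lemma if $P_j$ is private, and let $T_j=\emptyset$ otherwise.
The set $T=T_2\cup T_3$ has cost $t=c_1(T)\le x/2$.
In the minimum instance $([3],M\setminus P_4)$, the chores outside $T$ form the three acceptable bundles $P_1$, $P_2\setminus T_2$ and $P_3\setminus T_3$.
By Lemma~\ref{lem:leftover}(b), agent $1$ has a leftover of cost at most
\[
t+\frac{4-x-t}{3}\;=\;\frac43+\frac{2t-x}{3}\;\le\;\frac43,
\]
again a contradiction.
\end{proof}

\section{\texorpdfstring{$\frac{(n+1)^2}{4n}$}{(n+1)(n+1)/4n}-AMMS for Any Number of Agents}

The general guarantee uses only Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:general}
Every instance with $n\ge1$ agents and additive costs admits an $\frac{(n+1)^2}{4n}$-AMMS allocation.
\end{theorem}

\begin{proof}
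Take a minimum instance $(K,R)$ and an agent $i\in K$.
Her MMS partition cuts $R$ into $n$ acceptable bundles.
By Lemma~\ref{lem:leftover}(b) with $T=\emptyset$ and $r=n$, she has a leftover of cost at most
\[
\frac{n-k+1}{n}\cdot c_i(R)\;\le\;\frac{(n+1-k)\,k}{n}\;\le\;\frac{(n+1)^2}{4n},
\]
where the last step is the AM--GM inequality.
\end{proof}

Qiu et al.~\cite{QWZZ24} make this estimate when $k>\lfloor(n+1)/2\rfloor$, and treat smaller $k$ with capped bag-filling.
The estimate holds for every $k$, so that second construction is not needed.

\section{Conclusion}

We have derived the three AMMS guarantees of~\cite{QWZZ24} for additive costs from one property of minimum reduced instances: any $k-1$ disjoint acceptable bundles can be handed out.
The proof is existential, and we make no claim about running time.
It uses the freedom to choose among several minimum instances only when $k=n-1$, whereas the general estimate is weakest for $k$ near $n/2$.
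It would be interesting to know whether a careful choice in that range gives an equally short proof of a sublinear ratio such as the one in~\cite{LWZ26}.

\end{document}
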